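# Recovering a square-summable random potential from its eigenvalue fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the half-line discrete Schrödinger operator with potential $X_n n^{-\alpha}$, where $\alpha>1/2$ and the $X_n$ are i.i.d., bounded, centered and non-degenerate. In this range the centered linear statistics of the eigenvalues in a box converge almost surely for all polynomials. We prove that the limits almost surely determine every $X_n$, although classical inverse theory also requires the norming constants of the bound states. It follows that the potential can be consistently estimated from the noisy eigenvalues of one large box. The exceptional null set cannot be removed in general: we construct two different exponentially decaying potentials with the same limits.

## 1 Introduction

For one-dimensional Schrödinger operators with random decaying potential, the decay exponent governs both the spectral type [KLS] and the linear statistics of the eigenvalues [N, BGW, MMMN]. For a bounded real sequence $V$, let
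$$(H^V\psi)_n=\psi_{n+1}+\psi_{n-1}+V_n\psi_n\quad(n\ge1),\qquad \psi_0=0,$$
and let $H^V_N$ be its restriction to $[1,N]$. The random model is $V_n=X_nn^{-\alpha}$.

Breuer, Grinshpon and White [BGW] studied $\operatorname{Tr}f(H^V_N)$ for polynomials $f$, and Mashiko, Marui, Maruyama and Nakano [MMMN] for a class of analytic $f$. The centered trace converges when $\alpha$ exceeds a critical exponent, which is $1/2$, $1/4$ or $1/6$ according to the class of $f$. Thus $\alpha>1/2$ is exactly the range in which all the limits
$$Q_k:=\lim_{N\to\infty}\Big(\operatorname{Tr}(H_N^V)^k-\mathbf E\big[\operatorname{Tr}(H^V_N)^k\big]\Big),\qquad k\ge1,$$
exist almost surely. We ask how much of the sample they retain.

1. Do the $Q_k$ determine the potential?
2. Can the potential be estimated from the eigenvalues of a single large box?
3. Does the answer depend on the potential being random?

Inverse spectral theory suggests a negative answer to the first two questions. On a finite interval one normally needs two spectra [Bo]. One spectrum leaves up to $N!$ candidates for the diagonal of $H_N^V$ [F].

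On the half-line, knowing the $Q_k$ amounts to knowing the Jost function, which was studied for square-summable potentials by Damanik and Simon [DS]. This function gives the absolutely continuous part of the spectral measure and the eigenvalues outside $[-2,2]$. The usual reconstruction also needs the weights of these eigenvalues, the norming constants. For continuum operators and for general Jacobi matrices the weights can be varied while the Jost function is kept fixed, up to normalization [Ba, GT].

This difficulty disappears when there are no bound states [L], or when the potential is finitely supported (see [AP]). It is also absent for the circular $\beta$-ensemble, whose spectral measure Chhaibi and Najnudel [CN] obtain from the limiting fluctuation field when $\beta\ge2$. In our model, by a theorem of Damanik and Killip [DK], there are almost surely infinitely many bound states if $\alpha<1$.

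**Assumption.** *$\alpha>1/2$, and $V_n=X_nn^{-\alpha}$ with $X_n$ i.i.d., $\mathbf E[X_n]=0$, $\mathbf E[X_n^2]>0$ and $|X_n|\le C_X$.*

No regularity of the law of $X_n$ is required, and $C_X$ is arbitrary.

### 1.1 Reconstruction from the limits

**Theorem 1.** *Under the Assumption, there is a Borel set $\Omega_0$ of potentials, of probability one, on which the map $V\mapsto(Q_k)_{k\ge1}$ is injective. Consequently, up to null sets,*
$$\sigma(Q_1,Q_2,\dots)=\sigma(X_1,X_2,\dots).$$

The proof uses that the off-diagonal entries equal $1$, which makes the spectral data overdetermined (see [R] for one resulting constraint). Two typical potentials with the same $Q_k$ have spectral measures that differ only in the weights of the bound states. For the off-diagonal entries to remain equal to $1$, the effects of the states above $2$ and below $-2$ must cancel at every site. But the two band edges respond to the potential with opposite signs, by the symmetry that also produces the three critical exponents. We show that an irregular potential makes this cancellation impossible.

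### 1.2 Reconstruction from one box

Let $E^{(N)}\in\mathbf R^N$ be the vector of ordered eigenvalues of $H_N^V$.

**Theorem 2.** *Let the Assumption hold and let $0<\tau_N\to0$. There are continuous maps $\Phi_N:\mathbf R^N\to\ell^2$, depending only on $\alpha$, the law of $X_1$ and $(\tau_N)$, with the following properties.*

*(1) $\sup\{\|\Phi_N(E^{(N)}+\zeta)-V\|_{\ell^2}:\sum_j|\zeta_j|\le\tau_N\}\to0$ almost surely.*

*(2) If $\zeta_1,\dots,\zeta_N$ are centered, independent of each other and of $V$, and have variance at most $\tau_N/N$, then $\Phi_N(E^{(N)}+\zeta)\to V$ in $\ell^2$ in probability.*

The errors in (2) may be much larger than the level spacing. The proof gives no rate of convergence.

### 1.3 Exceptional potentials

Let $\mu^V$ be the spectral measure of $H^V$ at the site $1$.

**Theorem 3.** *There are a real potential $V\ne0$ with $|V_n|\le12\cdot2^{-n}$ and a number $\gamma\in(0,1)$ such that $\mu^V-\mu^{-V}=\gamma(\delta_3-\delta_{-3})$ and*
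$$\operatorname{Tr}(H_N^V)^k-\operatorname{Tr}(H_N^{-V})^k\to0\qquad\text{for every }k .$$

This is a lattice counterpart of Bargmann's examples [Ba] in which the off-diagonal entries remain $1$. If $X_1$ is uniform on a large enough symmetric interval, both $V$ and $-V$ lie in the support of the law of the potential. So $\Omega_0$ cannot in general be the whole support.

Section 2 collects preliminary facts. In Section 3 we derive Theorem 1 from a deterministic uniqueness theorem. Theorems 2 and 3 are proved in Sections 4 and 5.

## 2 Preliminaries

We write $\lambda_n=n^{-\alpha}$. The positive constants $C,c$ may change from line to line.

### 2.1 Jost function and spectral measure

Let $p_0=0$, $p_1=1$ and $p_{n+1}(z)=(z-V_n)p_n(z)-p_{n-1}(z)$. Then $p_{n+1}(z)=\det(z-H^V_n)$. The polynomials $p_n$, $n\ge1$, are both monic and orthonormal for $\mu^V$. For $z=w+w^{-1}$ put
$$u_n(w):=w^n\big(p_{n+1}(z)-wp_n(z)\big).$$

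We use the following result [DS, Theorems 1.1 and 5.1]. *If $\sum V_n^2<\infty$ and $\sum V_n$ converges, then $w^np_{n+1}(z)$ converges locally uniformly in $|w|<1$. The limit vanishes exactly when $z$ is an eigenvalue of $H^V$.* We write the limit as $u^V(w)/(1-w^2)$. Then $u^V=\lim u_n$ is the Jost function, and $u^V(0)=1$.

Let $W$ be a second such potential, with polynomials $q_n$. Near $z=\infty$,
$$\log\frac{q_{N+1}(z)}{p_{N+1}(z)}=\sum_{k\ge1}\frac{\operatorname{Tr}(H_N^V)^k-\operatorname{Tr}(H_N^W)^k}{kz^k},$$
and the left side converges uniformly to $\log(u^W/u^V)$. Hence
$$u^V=u^W\iff\operatorname{Tr}(H_N^V)^k-\operatorname{Tr}(H_N^W)^k\to0\ \text{ for all }k.\tag{2.1}$$

**Definition 2.1.** *A potential $V$ is rough if there are numbers $\xi\ne\xi'$ with the following property. For each finite word $(\xi_1,\dots,\xi_l)$ in the letters $\xi,\xi'$, each $\epsilon>0$ and all large $n$, some $m\in[n,n+\log^2n]$ satisfies $|V_{m+i}/\lambda_{m+i}-\xi_i|<\epsilon$ for $1\le i\le l$.*

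**Lemma 2.2.** *Under the Assumption there are $\kappa>0$ and a Borel set $\Omega_0$ of probability one such that:*

*(1) for $V\in\Omega_0$, all $Q_k$ exist, $|V_n|\le C_X\lambda_n$, $V$ is rough, and $\sum_{m>n}V_m=O(n^{-\kappa})$;*

*(2) if $V,W\in\Omega_0$ and $u^V=u^W$, then $\mu^V=\mu^W$ on $[-2,2]$.*

*Proof.* (1) The $Q_k$ exist by [BGW, Theorem 1.1]. Roughness follows from the Borel–Cantelli lemma, with $\xi,\xi'$ in the support of $X_1$. For $\kappa<\alpha-1/2$ the series $\sum m^\kappa V_m$ converges a.s., and summation by parts gives the tail bound.

(2) We exchange two limits, as is done in a harder setting in [CN]. The recurrence gives
$$u_n=u_{n-1}(1-V_n\Gamma_n),\qquad\Gamma_n^{-1}=w^{-1}-p_{n-1}/p_n,$$
where $\Gamma_n$ depends only on $X_1,\dots,X_{n-1}$. For $w=re^{i\theta}$ with $0<r<1$ and $0<\theta<\pi$, we have $\operatorname{Im}(p_{n-1}/p_n)\ge0$, so $\operatorname{Im}\Gamma_n^{-1}\le-\sin\theta$. Therefore
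$$|\Gamma_n|\le1/\sin\theta,\qquad|1-V_n\Gamma_n|^{\pm1}\le1+|V_n|/\sin\theta .$$
These bounds extend to $r=1$ by continuity. Uniformly for $0<r\le1$ and $\theta$ in a compact subset of $(0,\pi)$,
$$\log|u_n|-\log|u_{n-1}|=-V_n\operatorname{Re}\Gamma_n+O(\lambda_n^2).$$
The first term is a martingale difference of size $O(\lambda_n)$. So $\log|u_n|$ is uniformly Cauchy in $L^2(\mathbf P)$, and Azuma's inequality gives $\mathbf E|u_n|^{-4}\le C$. Hence $|u_n|^{-2}$ is Cauchy in $L^1(\mathbf P)$, uniformly in $(r,\theta)$.

On $(-2,2)$ the spectral measure of the truncated potential $V1_{[1,n]}$ is $\pi^{-1}\sin\theta\,|u_n(e^{i\theta})|^{-2}dx$, where $x=2\cos\theta$. The spectral measures of the truncations converge weakly to $\mu^V$. It follows that for $g\in C_c(-2,2)$,
$$\int g\,d\mu^V=\lim_{r\uparrow1}\frac1\pi\int g(x)\frac{\sin\theta}{|u^V(re^{i\theta})|^2}\,dx\quad\text{in }L^1(\mathbf P).$$
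Along a deterministic sequence of radii, the convergence is almost sure for a countable dense family of $g$. On that event $u^V$ determines $\mu^V$ on $(-2,2)$.

It remains to show that $E=\pm2$ is a.s. not an eigenvalue. Suppose the event that it is one has positive probability, and approximate this event by cylinder events. For large $n$, with positive probability, $E$ is then an eigenvalue for $V$, for a potential differing from $V$ exactly at $n$, and for one differing exactly at $n+1$. (Resample these two coordinates.) Pairing the eigenfunctions gives $p_n(E)^2=p_{n+1}(E)^2=0$, which is impossible. ∎

### 2.2 Bound states

For $0<t<1$ let $\Sigma_t$ be the set of eigenvalues $E$ of $H^V$ with $|E|\ge2+t$.

**Lemma 2.3.** *Suppose $|V_n|\le Cn^{-1/2}$. Then:*

*(1) $\sharp\Sigma_t\le Ct^{-2}$;*

*(2) $|p_n(E)|\le\exp(Ct^{-2}-ctn)$ for $E\in\Sigma_t$;*

*(3) distinct points of $\Sigma_t$ are at distance at least $\exp(-Ct^{-3})$;*

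*(4) $\|(p_n(E),p_{n+1}(E))\|^{\pm1}\le\exp(Ct^{-2}+C\sqrt t\,n)$ for $2\le|E|\le2+t$.*

*Proof.* Choose $L\le Ct^{-2}$ so that $|V_n|\le t/2$ for $n\ge L$.

(1) $H^V$ is a perturbation of rank at most $L$ of an operator of norm at most $2+t/2$.

(2) For $n\le L$ we have $|p_n|\le C^L$. For $n\ge L$ we have $|p_{n+1}|+|p_{n-1}|\ge(2+t/2)|p_n|$, and $p_n\to0$. The maximum principle gives $|p_n|\le|p_L|(1+t/2)^{L-n}$.

(3) By (2) there is $L'\le Ct^{-3}$ with $\sum_{n>L'}p_n(E)^2\le1/2$ on $\Sigma_t$. For distinct $E,E'\in\Sigma_t$,
$$0=\sum_np_n(E)p_n(E')\ge1-C^{L'}|E-E'|-\tfrac12 .$$

(4) For $E\ge2$ and $n\ge L$, the vector $(\sqrt t\,p_n,\ p_n-p_{n-1})$ evolves by matrices $I+O(\sqrt t)$ of determinant one. The first $L$ steps cost a factor $C^L$. For $E\le-2$ use $(-1)^np_n$. ∎

### 2.3 Products of solutions

Comparing two potentials through products of their solutions goes back to [Bo, L]. Let $V,W$ be bounded, with polynomials $p_n,q_n$, and put
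$$U=\frac{V+W}2,\quad v=V-W,\quad\Delta_n=\sum_{m\le n}v_m,\quad K=2+\|V\|_\infty+\|W\|_\infty,$$
$$F_n=p_nq_n,\qquad S_n=p_nq_{n+1}+p_{n+1}q_n,\qquad A_n=p_nq_{n+1}-p_{n+1}q_n .$$
With $\sigma=\mu^V-\mu^W$ we write
$$\langle g\rangle=\int g\,d\sigma,\qquad\hat g(z)=\int\frac{g(x)}{z-x}\,d\sigma(x).$$
Finally, $G^V=(z-H^V)^{-1}$, $r_n=q_n/p_n$, $\nabla y_n=y_n-y_{n-1}$ and $Dy_n=y_{n+1}-2y_n+y_{n-1}$.

**Lemma 2.4.** *(1) $\langle F_n\rangle=0$ and $\langle S_n\rangle=2\Delta_n$.*

*(2) With $R_n:=\frac12U_n\nabla S_n+\frac14v_n(A_n+A_{n-1})$, we have, as polynomials in $x$,*
$$S_n+S_{n-1}=2(x-U_n)F_n,\qquad\nabla A_n=v_nF_n,\tag{2.2}$$
$$x\nabla S_n=2(F_{n+1}-F_{n-1})+2R_n,\tag{2.3}$$
$$(x^2-4)\nabla F_n=D\nabla F_n+x\nabla(UF)_n+R_n+R_{n-1},\tag{2.4}$$
$$(x^2-4)\nabla S_n=D\nabla S_n+2(UF)_{n+1}-2(UF)_{n-1}+2xR_n.\tag{2.5}$$

*(3) For $z\notin[-K,K]$,*
$$\hat F_n=G^V(n,n)\,r_n-G^W(n,n)\,r_n^{-1},\tag{2.6}$$
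$$\hat S_n=r_{n+1}-r_{n+1}^{-1}+G^V(n,n+1)(r_n+r_{n+1})-G^W(n,n+1)(r_n^{-1}+r_{n+1}^{-1}),\tag{2.7}$$
$$(\hat A_n+2)^2=4+\hat S_n^2-4\hat F_n\hat F_{n+1}.\tag{2.8}$$

*Proof.* (1) Both families are monic and orthonormal, so $\int F_n\,d\mu^V=\int F_n\,d\mu^W=1$. The second formula follows from $q_{n+1}-p_{n+1}=\Delta_nx^{n-1}+\cdots$.

(2) The two recurrences give (2.2), and also
$$F_{n+1}-F_{n-1}=(x-V_n)p_nq_{n+1}-(x-W_n)p_{n-1}q_n.$$
Adding the same identity with the potentials exchanged gives (2.3). For (2.4), add (2.3) at $n$ and $n-1$ and use (2.2). For (2.5), multiply (2.3) by $x$ and use (2.2).

(3) Let $\psi_n=G^V(n,1)=\int p_n\,d\mu^V/(z-x)$ and $\phi_n=G^W(n,1)$. Then $G^V(n,m)=p_n\psi_m$ for $n\le m$, and $p_{n+1}\psi_n-p_n\psi_{n+1}=1$. The same holds for $W$. Put $B(n,m)=\psi_nq_m-p_n\phi_m$. By orthogonality,
$$B(n,n)=\hat F_n,\quad B(n,n+1)=\widehat{p_nq_{n+1}}+1,\quad B(n+1,n)=\widehat{p_{n+1}q_n}-1 .$$
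This gives (2.6) and (2.7). The determinant of $(B(n+i,n+j))_{i,j=0,1}$ is the product of the two Wronskians, so it equals $1$. This is (2.8). ∎

## 3 Proof of Theorem 1

We prove the following deterministic statement.

**Theorem 3.1.** *Let $\alpha>1/2$ and $\kappa>0$. Let $V,W$ be real potentials of size $O(n^{-\alpha})$ whose sums converge with tails $O(n^{-\kappa})$. Suppose that $V$ is rough, that $u^V=u^W$, and that $\mu^V=\mu^W$ on $[-2,2]$. Then $V=W$.*

By (2.1) and Lemma 2.2, this gives the injectivity in Theorem 1. An injective Borel map between standard Borel spaces has a Borel inverse on its image, which gives the equality of $\sigma$-algebras.

From now on $V,W$ are as in Theorem 3.1, and constants may depend on them. They have the same eigenvalues outside $[-2,2]$, and
$$\sigma=\sum_E\gamma_E\delta_E,\qquad\sum_E|\gamma_E|\le2,$$
where $E$ runs over these eigenvalues. By (2.1) with $k=1$, $\Delta_n=O(n^{-\kappa})$.

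We must show that all $\gamma_E$ vanish. Sections 3.1 and 3.2 show that $V-W$ decays almost exponentially. Section 3.3 deduces that $\gamma_E$ decays very fast as $|E|\to2$, and Section 3.4 concludes.

### 3.1 Concentration at the band edges

We use the Combes–Thomas estimate [AW, Section 10.3]. There are absolute constants $C,c_1>0$ such that, for a discrete Schrödinger operator on any interval of $\mathbf Z$ and $z$ at distance at least $\eta\in(0,1]$ from its spectrum,
$$|G(n,m)|\le C\eta^{-1}e^{-c_1\eta|n-m|}.$$

Fix $0<s<1/20$. Given $n$, let $t=n^{-s}$, $\eta=t^5$ and
$$\vartheta_n:=\sum_{l\ge1}|\Delta_l|e^{-c_1\eta|n-l|}+\sum_{l\ge n}\lambda_l|v_l| .$$
Then $\vartheta_n\le C(\eta^{-1}n^{-\kappa}+n^{1-2\alpha})$. We take $s$ so small that $\eta^{-4}\vartheta_n\to0$.

**Lemma 3.2.** *For large $n$ the following hold.*

*(1) $|\hat F_n(z)|+|\hat S_n(z)|\le C\eta^{-4}\vartheta_n$ if $\operatorname{dist}(z,[-K,K])\ge\eta$.*

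*(2) For each $k\ge1$,*
$$\varepsilon_n:=|\langle(x^2-4)^kF_n\rangle|+|\langle(x^2-4)^kS_n\rangle|\le C_k\big(n^{1-sk}\vartheta_n+e^{-cn^{1-s}}\big).$$

*Proof.* (1) Let $G_M=(z-H_M^{W+yv})^{-1}$ for $0\le y\le1$. Differentiating the determinant in $y$ gives
$$r_{M+1}=\exp\int_0^1\sum_{l\le M}v_lG_M(l,l)\,dy .$$
Let $G_0(z)$ be the diagonal entry of the free resolvent on $\mathbf Z$. For $M>n$, the resolvent identity and the Combes–Thomas estimate give
$$|G_M(l,l)-G_n(l,l)|\le C\eta^{-2}e^{-c_1\eta(n-l)}\qquad(l\le n),$$
$$|G_M(l,l)-G_0|\le C\eta^{-3}\lambda_l+C\eta^{-2}e^{-c_1\eta(M-l)}\qquad(n<l\le M).$$
As $M\to\infty$, we have $r_{M+1}\to u^W/u^V=1$ and $\sum_{n<l\le M}v_l\to-\Delta_n$. Also $\sum_{l\le M}|v_l|e^{-c_1\eta(M-l)}\to0$. Hence $r_{n+1}=\exp O(\eta^{-3}\vartheta_n)$, and the same holds for $r_n$. Moreover $|G^V(n,m)-G^W(n,m)|\le C\eta^{-2}\vartheta_n$ for $m=n,n+1$. Now use (2.6) and (2.7).

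(2) Let $g$ be $F_n$ or $S_n$. By Lemma 2.3(1) there is $\rho\in[2t,3t]$ such that the four points $x_0=\pm2\pm\rho$ are at distance at least $2t^4$ from $\operatorname{supp}\sigma$.

On the rectangle $|\operatorname{Re}z-x_0|\le t^4$, $|\operatorname{Im}z|\le t^5$, the function $\hat g$ is analytic and bounded by $C^n$. On its long sides, (1) gives $|\hat g|\le Cn\vartheta_n+e^{-n}$. Seen from a point with $|z-x_0|\le2t^5$, the short sides have harmonic measure at most $Ce^{-c/t}=o(1/n)$. By the two-constants theorem and (1),
$$|\hat g|\le C(n\vartheta_n+e^{-n})\quad\text{on the circles }|z\mp2|=\rho .$$
Integrating $(z^2-4)^k\hat g(z)$ over these circles bounds the contribution of the eigenvalues inside them by $C_kt^k(n\vartheta_n+e^{-n})$. The other eigenvalues lie in $\Sigma_t$. By Lemma 2.3(2) they contribute $O(e^{-cn^{1-s}})$. ∎

### 3.2 Odd and even moments

Fix $k$ with $sk\ge\alpha+4$. We give $\langle x^jF_n\rangle$ the order $j$, and we give $\langle x^jS_n\rangle$ and $\langle x^jA_n\rangle$ the order $j+1$. Among the moments of $F_n$ and $S_n$ of order at most $2k$, let $a_n$ be the largest modulus of one of odd order, and $b_n$ the largest modulus of one of even order. Then $|\Delta_n|\le a_n$. Lemma 3.2(1) on the circle $|z|=K+1$ shows that $a_n,b_n\to0$.

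Put $h=\lceil\log^3n\rceil$ and $y_n^*=\max_{|m-n|\le2h}|y_m|$.

**Lemma 3.3.** *As $n\to\infty$,*
$$b_n\le C\sum_{m\ge n-C}\lambda_ma_m,\tag{3.1}$$
$$a_n\le o(1)\,a_n^*+(\log n)^C\big(\lambda_nb_n^*+\varepsilon_n^*/\lambda_n\big).\tag{3.2}$$

*Proof.* A bar denotes a maximum over sites within a distance depending only on $k$.

Expand (2.8) in powers of $1/z$. A moment of $A_n$ of order $j$ is then a polynomial in lower-order moments of $S_n,F_n,F_{n+1}$. Each monomial has at least two factors, and its total order has the parity of $j$. Hence, up to order $2k$, the moments of $A_n$ of odd order are $o(\bar a_n)$, and those of even order are $O(\bar a_n+\bar b_n)$.

Put $\varphi^i_n=\langle x(x^2-4)^iF_n\rangle$ for $0\le i<k$. Iterate (2.4), integrate, and use $\langle F_n\rangle=0$. For $l\le k$ we obtain
$$\nabla\langle(x^2-4)^lF_n\rangle=\sum_{i<l}D^{l-1-i}\Big[\nabla(U\varphi^i)_n+\big\langle(x^2-4)^i(R_n+R_{n-1})\big\rangle\Big].\tag{3.3}$$
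Only moments of odd order occur on the right, so this is $O(\lambda_n\bar a_n)$. By (2.3), the increments of the even-order moments of $S_n$ obey the same bound. Summing from $n$ to $\infty$ proves (3.1).

Iterating (2.5) and using $\langle S_n\rangle=2\Delta_n$ gives
$$\nabla\langle(x^2-4)^lS_n\rangle=2D^lv_n+O\big(\lambda_n(\bar a_n+\bar b_n)\big),\qquad l\le k.\tag{3.4}$$
In particular,
$$|D^kv_n|\le C\big(\lambda_n(\bar a_n+\bar b_n)+\bar\varepsilon_n\big).\tag{3.5}$$

On an interval of length $h$ starting at $m-1$, compare $\Delta$ with the polynomial of degree $2k$ that agrees with it at the first $2k+1$ sites. The error is at most $Ch^{2k+1}\max|D^kv|$. By the equivalence of norms on polynomials of fixed degree,
$$|v_m|\le C\big(h^{-1}\max|\Delta|+h^{2k}\max|D^kv|\big).$$
Let $g_n$ be the largest value of $|\nabla y_m|$, where $|m-n|\le3\log^2n$ and $y$ is a moment of $F$ or $S$ of odd order less than $2k$. By (3.4), (3.5) and (2.2),
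$$g_n\le Ch^{-1}a_n^*+Ch^{2k}\big(\lambda_n(a_n^*+b_n^*)+\varepsilon_n^*\big).\tag{3.6}$$

Now apply $D^k$ to (3.3) with $l=k$, at a site $m$ with $|m-n|\le2\log^2n$. The left side is $O(\varepsilon^*_n)$, and the terms containing $R$ are $O(\lambda_ng_n)+o(\lambda_n)a_n^*$. In the remaining terms, freezing $\varphi^i$ at the site $n$ costs $O(\lambda_ng_n\log^2n)$. Replacing $U=V-v/2$ by $V$ then costs $o(\lambda_n)a_n^*+O(\varepsilon_n^*)$, by (3.5). Thus
$$|(\mathcal LV)_m|\le C\lambda_ng_n\log^2n+C\varepsilon_n^*+o(\lambda_n)a_n^*,\qquad\mathcal L:=\sum_{i<k}\varphi_n^i\,D^{2k-1-i}\nabla.\tag{3.7}$$

Let $\varphi=\max_i|\varphi_n^i|$. The operators $D^{2k-1-i}\nabla$ are linearly independent, so the largest coefficient of $\mathcal L$ has modulus between $c\varphi$ and $C\varphi$. Take two words in $\xi,\xi'$ that differ only at the position of this coefficient. The operator $\mathcal L$ maps one of them to a number of modulus at least $c\varphi|\xi-\xi'|/2$. There are only finitely many words of the relevant length. So for large $n$, roughness provides an admissible $m$ with $|(\mathcal LV)_m|\ge c\lambda_n\varphi$.

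Finally, the odd-order moments of $F_n$ are linear combinations of the $\varphi_n^i$. Also $2S_n=2(x-U_n)F_n+\nabla S_n$. Hence $a_n\le C(\varphi+g_n+\lambda_nb_n)$, and (3.2) follows from (3.6) and (3.7). ∎

**Lemma 3.4.** *For every $\beta<1$,*
$$|v_n|+\sup_{|z|=K+1}\big(|\hat F_n(z)|+|\hat S_n(z)|\big)=O(e^{-n^\beta}).$$

*Proof.* Take $s$ so small that also $1-6s>\beta$. By Lemma 3.2(2) and the choice of $k$,
$$\varepsilon_n/\lambda_n\le Cn^{-3}\vartheta_n+Ce^{-cn^{1-s}}.\tag{3.8}$$
Since $b_n$ and $\vartheta_n$ are bounded, (3.2) gives $a_n\le\frac14a_n^*+n^{-1/2}$ for large $n$. Multiply by $\min(n,L)^{1/2}$, take the supremum over $n$, absorb the first term, and let $L\to\infty$. This shows $a_n=O(n^{-1/2})$.

Next put
$$e_n=\exp\big(\min(n,L)^{1-6s}\big),\qquad T=\sup_nn^{1/2}e_na_n<\infty .$$
For $l\le n$ we have $1\le e_n/e_l\le\exp((n-l)n^{-6s})$, and $n^{-6s}=o(\eta)$. So (3.1) and the definition of $\vartheta_n$ give, uniformly in $L$,
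$$b_n\le CTn^{1/2-\alpha}/e_n,\qquad\vartheta_n\le CTn/e_n .$$
Inserting these bounds in (3.2) and (3.8), we get
$$n^{1/2}e_na_n\le\Big(o(1)+(\log n)^C\big(n^{1-2\alpha}+n^{-3/2}\big)\Big)T+C .$$
Because $\alpha>1/2$, the coefficient of $T$ is at most $1/2$ for $n\ge n_0$, with $n_0$ independent of $L$. Hence $T$ is bounded uniformly in $L$. Letting $L\to\infty$ gives $a_n+\vartheta_n\le Cn\exp(-n^{1-6s})$. Lemma 3.2(1) completes the proof. ∎

### 3.3 Decay of the weights

**Lemma 3.5.** *For every $A\ge5$ we have $|\gamma_E|\le\exp(-t^{-A})$ whenever $t:=|E|-2$ is small enough.*

*Proof.* Let $N=\lceil t^{-A-1}\rceil$, $d=\lceil t^{1/4}N\rceil$ and
$$P(x)=\Big(\frac{x^2-4}{E^2-4}\Big)^d\prod_{E'\in\Sigma_{t/2},\,E'\ne E}\frac{x-E'}{E-E'} .$$
By Lemma 2.3(1) and (3), the product over $E'$ is at most $\exp(Ct^{-5})$ in modulus for $|x|\le K+1$. The first factor is at most $2^{-d}$ for $2\le|x|\le2+t/2$, and at most $(C/t)^d$ on the circle $|x|=K+1$.

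The quantities $F_N,S_N,F_{N+1}$ are the coefficients of $(p_N+p_{N+1}y)(q_N+q_{N+1}y)$. By Lemma 2.3(4), one of them, say $g$, satisfies $|g(E)|\ge\exp(-Ct^{-2}-C\sqrt tN)$. The same lemma bounds $|g|$ from above for $2\le|x|\le2+t/2$.

We have $\langle Pg\rangle=\frac1{2\pi i}\oint_{|z|=K+1}P\hat g\,dz$. Isolating the term $\gamma_Eg(E)$ on the left and using Lemma 3.4 on the right, we obtain
$$|\gamma_E|\le\exp(Ct^{-5}+C\sqrt tN)\Big(2^{-d}+(C/t)^de^{-N^\beta}\Big).$$
Choose $\beta$ so close to $1$ that $N^\beta\ge t^{1/8}N$. For small $t$ the right side is then at most $e^{-d/2}\le\exp(-t^{-A})$. ∎

### 3.4 Vanishing of the weights

Suppose that $\gamma_{E_0}\ne0$ for some $E_0$. We will approximate the partial sums of $V$ on a long interval by a ratio of two short exponential sums, which contradicts roughness.

Let $N$ be large, and put
$$\lambda=\lambda_N,\quad t=N^{-1/100},\quad\rho=1-t,\quad L=\lceil t^{-10}\rceil,\quad L_0=2\lceil t^{-7}\rceil,\quad J=\sharp\Sigma_t\le Ct^{-2}.$$
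Note that $\lambda t^{-30}\to0$. Write each $E\in\Sigma_t$ as $w_E+w_E^{-1}$, with $w_E$ real and $c\le|w_E|\le1-2t$. Define
$$\nu=\sum_{E\in\Sigma_t}\gamma_EF_N(E)\,\delta_{w_E},\qquad\nu_m=\int w^m\,d\nu,\qquad M_m=\sum_{j\ge0}\rho^{-j}|\nu_{m+j}| .$$

*Step 1: the size of $M_m$.* Clearly $\rho^{-j}M_{m+j}\le M_m$. For $g$ analytic on $|w|\le\rho$, Cauchy's estimate gives
$$\Big|\int w^mg\,d\nu\Big|\le M_m\sup_{|w|\le\rho}|g| .\tag{3.9}$$
Apply this to the Lagrange polynomials of the points $w_E$. By Lemma 2.3(1) and (3),
$$\int|w|^m\,d|\nu|\le\exp(Ct^{-5})M_m.\tag{3.10}$$
Since $|w_E|/\rho\le1-t$, it follows that
$$\rho^{-L_0}M_{m+L_0}\le t^{-1}(1-t)^{L_0}\exp(Ct^{-5})M_m\le M_m/2.$$
Hence
$$M_m\le2\sum_{j<L_0}\rho^{-j}|\nu_{m+j}| .\tag{3.11}$$

*Step 2: expansion to first order.* Let $n\ge N$ and $z=w+w^{-1}$ with $|w|\le\rho$. Then $\operatorname{dist}(z,[-2,2])\ge t^2\gg\lambda$. Let $m_n^V(w)$ be the $(n+1,n+1)$ entry of the resolvent of the restriction of $H^V$ to $[n+1,\infty)$. It is analytic in $w$. Two applications of the resolvent identity give
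$$m_n^V(w)=w+\sum_{l>n}V_lw^{2(l-n)}+O(|w|^2\lambda^2t^{-3}).$$
For $E\in\Sigma_t$ the sequence $p_n(E)$ is square summable, so $p_{n+1}(E)=m_n^V(w_E)p_n(E)$. The same holds for $W$.

In particular $|F_N(E_0)|\ge e^{-CN}$, because $\|(p_N,p_{N+1})\|$ and $\|(q_N,q_{N+1})\|$ are at least $e^{-CN}$. So (3.10) gives $M_m\ge e^{-CN}$ for $m\le2L$.

For $0\le i\le L$, multiplying the expansions yields
$$F_{N+i}(E)=F_N(E)\big(w^{2i}+B_i(w)+w^{2i}g_i(w)\big)\Big|_{w=w_E},$$
$$B_i(w):=2w^{2i}\sum_{l=0}^{i-1}\sum_{m>l}U_{N+m}w^{2(m-l)-1}.$$
Here $g_i$ is analytic, $|g_i|\le C\lambda^2L^2t^{-3}$ and $|w^{-2i}B_i|\le C\lambda L/t$ on $|w|\le\rho$.

We now use $\langle F_{N+i}\rangle=0$. By Lemmas 3.5 and 2.3(1), the eigenvalues outside $\Sigma_t$ contribute $O(e^{-N^2})$, which is $o(\lambda^2M_{2i})$. So (3.9) gives
$$\Big|\nu_{2i}+\int B_i\,d\nu\Big|\le C\lambda^2L^2t^{-3}M_{2i},\qquad|\nu_{2i}|\le C\lambda Lt^{-1}M_{2i}.\tag{3.12}$$
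Put $Z_i=\sum_{m=1}^iU_{N+m}$. Summing the geometric series in $l$ shows that
$$B_{i+1}-B_i=2w^{2i+1}\Big(\sum_{m\ge1}U_{N+m}w^{2m}-Z_i\Big).$$
Subtracting consecutive relations in (3.12), we obtain for $i<L$
$$|Y_1(i)-2Z_iY_0(i)|\le C\lambda^2L^2t^{-3}M_{2i},\tag{3.13}$$
where
$$Y_0(i)=\nu_{2i+1},\qquad Y_1(i)=\int w^{2i}\Big(w^2-1+2\sum_{m\ge1}U_{N+m}w^{2m+1}\Big)d\nu .$$
Both $Y_0$ and $Y_1$ are real linear combinations of the at most $J$ exponentials $i\mapsto(w_E^2)^i$.

*Step 3: a lower bound on $Y_0$.* By Rolle's theorem, a real combination of $J$ real exponentials either vanishes identically or has fewer than $J$ real zeros. Apply this to $\rho^{-2i}Y_0(i)$ and to its derivative. We find an open interval $I\subset[0,L]$, of length at least $L/(2J)\gg L_0$, on which $Y_0$ has constant sign and $\rho^{-2i}|Y_0(i)|$ is monotone. Let $i$ be an integer in the left half $I'$ of $I$.

By (3.12), the terms with even $j$ in (3.11), taken at $m=2i$, contribute at most $C\lambda LL_0t^{-1}M_{2i}=o(M_{2i})$. Thus
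$$0<M_{2i}\le3\sum_{j<L_0,\ j\text{ odd}}\rho^{-j}|\nu_{2i+j}| .$$
If $\rho^{-2i}|Y_0(i)|$ were nondecreasing on $I$, the terms with odd $j<4L_0$ would make $M_{2i}$ at least four times the last sum. So this function is nonincreasing, and $M_{2i}\le2L_0|Y_0(i)|$. Now (3.13) gives, uniformly on $I'$,
$$\frac{Y_1(i)}{Y_0(i)}=2Z_i+O(\lambda^2t^{-30})=2Z_i+o(\lambda).$$

*Step 4: counting sign changes.* By Lemma 3.4, $U_{N+i}=V_{N+i}+o(\lambda)$. Hence, for $i-1,i\in I'$,
$$\frac{Y_1(i)}{Y_0(i)}-\frac{Y_1(i-1)}{Y_0(i-1)}-\lambda(\xi+\xi')=\lambda\Big(\frac{2V_{N+i}}{\lambda_{N+i}}-\xi-\xi'+o(1)\Big).$$
After multiplication by $Y_0(i)Y_0(i-1)>0$, the left side is a combination of at most $J^2$ real exponentials. It therefore changes sign at most $J^2\le Ct^{-4}$ times. By roughness, the right side changes sign at least $c|I'|/\log^2N\ge ct^{-8}/\log^2N$ times. This is a contradiction for large $N$.

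Therefore $\mu^V=\mu^W$, and so $V=W$. This proves Theorems 3.1 and 1. ∎

## 4 Proof of Theorem 2

By Theorem 1, the bounded $\ell^2$-valued random variable $V$ is a measurable function of $(Q_k)$. Put $Q^d=(Q_1,\dots,Q_d)$. The martingale $\mathbf E[V\mid Q^d]$ converges to $V$ a.s. Approximate it in $L^1$, within $2^{-d}$, by $\Psi_d(Q^d)$, where $\Psi_d:\mathbf R^d\to\ell^2$ is Lipschitz with some constant $\Lambda_d$. Then $\Psi_d(Q^d)\to V$ a.s.

For $e\in\mathbf R^N$ let
$$T_N^d(e)=\Big(\sum_je_j^k-\mathbf E\big[\operatorname{Tr}(H_N^V)^k\big]\Big)_{k\le d},$$
so that $T_N^d(E^{(N)})\to Q^d$ a.s. If $\sum\zeta_j^2\le1$, Taylor's formula gives
$$|T_N^d(E^{(N)}+\zeta)-T_N^d(E^{(N)})|\le\sum_{k\le d}k\Big|\sum_j(E_j^{(N)})^{k-1}\zeta_j\Big|+C_d\sum_j\zeta_j^2 .$$
Suppose $\tau_N\le1$. In case (1) the right side is at most $C_d'\sqrt{\tau_N}$. In case (2) its expectation obeys the same bound, and $\sum\zeta_j^2\le1$ with probability at least $1-\tau_N$.

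Choose $N_1<N_2<\cdots$ such that $\Lambda_dC_d'\sqrt{\tau_N}\le1/d$ for $N\ge N_d$, and
$$\mathbf P\Big(\sup_{N\ge N_d}\Lambda_d\,|T_N^d(E^{(N)})-Q^d|>1/d\Big)\le2^{-d}.$$
Set $\Phi_N=\Psi_d\circ T_N^d$ for $N_d\le N<N_{d+1}$, and $\Phi_N=0$ for $N<N_1$. The Borel–Cantelli lemma gives (1). Together with Markov's inequality it gives (2). ∎

## 5 Proof of Theorem 3

We use the notation of Section 2.3 with $W=-V$, so that $U=0$ and $v=2V$. Given $\gamma\in(0,1)$, define $V$ recursively by
$$V_n=\gamma\big(3F_n(3)-S_{n-1}(3)\big).$$
The right side involves only $V_1,\dots,V_{n-1}$. Put $y_n=\gamma S_n(3)/6$, so that $y_0=0$ and $y_1=\gamma$. The identities (2.2) give
$$V_n=3(y_n-y_{n-1}),\qquad\gamma F_n(3)=y_n+y_{n-1},\qquad\gamma A_n(3)=6y_n^2 .$$
Since $4F_nF_{n+1}=S_n^2-A_n^2$, we obtain
$$(y_n+y_{n-1})(y_n+y_{n+1})=9y_n^2(1-y_n^2).\tag{5.1}$$

We choose $\gamma$ so that $y_n$ decays. Define functions of $\gamma$ by
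$$x_1=8-9\gamma^2,\qquad x_{n+1}=9\big(1-(\gamma x_1\cdots x_n)^2\big)\frac{x_n}{1+x_n}-1 .$$
There is a compact interval $I_1\subset(0,1)$ that $x_1$ maps onto $[0,1/2]$. Suppose that on a compact interval $I_n$ the functions $x_1,\dots,x_n$ take values in $[0,1/2]$, and that $x_n$ is onto. Then $x_{n+1}$ is continuous on $I_n$. It equals $-1$ where $x_n=0$, and it is at least $5/4$ where $x_n=1/2$. So it maps some compact interval $I_{n+1}\subset I_n$ onto $[0,1/2]$.

Take $\gamma\in\bigcap I_n$. No $x_n$ vanishes, because $x_{n+1}\ge0$. By (5.1) and induction, $y_{n+1}=x_ny_n$. Therefore $0<y_n\le2^{1-n}$, $|V_n|\le12\cdot2^{-n}$ and $V_1=3\gamma\ne0$.

Since $q_n(x)=(-1)^{n-1}p_n(-x)$, the polynomial $F_n$ is even and $S_n$ is odd. For $\sigma'=\gamma(\delta_3-\delta_{-3})$ this gives
$$\int F_n\,d\sigma'=0,\qquad\int S_n\,d\sigma'=12y_n=2\Delta_n .$$
By Lemma 2.4(1), these are also the integrals against $\mu^V-\mu^{-V}$. The polynomials $F_n$ and $S_n$ have degrees $2n-2$ and $2n-1$, so they span all polynomials. Hence $\mu^V-\mu^{-V}=\sigma'$.

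Finally, $F_n(\pm3)\to0$, so $\hat F_n(z)\to0$ for large $|z|$. In (2.6) both Green functions tend to $G_0(z)\ne0$, and $r_n\to u^{-V}/u^V$. Thus $(u^{-V}/u^V)^2=1$. Both Jost functions equal $1$ at $w=0$, so they coincide, and (2.1) gives the statement about traces. ∎
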